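# Membership Inference with Almost No Regularization: A Leave-One-Out Theorem in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regularization does the leave-one-out theory of membership inference need? Tan et al. (2023) describe the output of ridge logistic regression on a training record as a proximal map of its held-out output. Their statement is a weak limit for Gaussian features, a fixed penalty, and dimension proportional to the sample size $n$. We prove that the description holds in total variation, conditionally on the record, with a finite-sample bound for every dimension, covariance, and penalty. Up to logarithms and a power of one explicit spectral ratio, the error is $n^{-1/2}$, which is optimal. For well-conditioned Gaussian features, the description survives down to penalties of size $e^{-n^c}$ on both sides of the separability threshold. We show that it can fail at the threshold. As an application, we determine the order of the optimal membership advantage from an effective rank of the covariance.

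## 1 INTRODUCTION

A membership inference (MI) attack decides whether a given record was used to train a model. To evaluate the best such attack, one needs the law of the model's output on that record under both hypotheses. For ridge logistic regression, Theorem 1 of Tan et al. (2023) links the two laws: the member output behaves like a scalar proximal map of the non-member output.

That theorem leaves two gaps. First, the optimal advantage is a total variation distance, which weak convergence does not control. Second, the limit fixes the penalty and the ratio of dimension to sample size. Very wide models that interpolate their data fall outside it. For such models the proximal parameter can be exponentially large, and the fluctuations that hide a record can be arbitrarily small.

We address both gaps, with three contributions:

1. We prove the leave-one-out formula **in total variation at the root-$n$ rate, with no relation between dimension and sample size**, for a class of designs that includes the Gaussian logistic model (Theorem 1).
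2. For well-conditioned Gaussian features, we show that **exponentially small penalties suffice away from the separability threshold** (Theorem 2). The rate cannot be improved, and the threshold must be excluded (Proposition 1).
3. We obtain finite-sample equations for the parameters of the two laws, and a **square-root law for the optimal advantage** (Proposition 2 and Corollary 1).

**Related Work.** Proximal leave-one-out expansions go back to El Karoui et al. (2013) and, for logistic regression, to Sur and Candès (2019). Bellec (2025) gives proximal representations of predictions when the dimension $p$ is comparable to $n$.

The closest quantitative results are the following two. Bellec (2026) proves a leave-one-out approximation with mean squared error $O(1/n)$ for Gaussian designs and general convex penalties. It assumes $p=O(n)$ and a fixed amount of strong convexity, which here means $\lambda\ge c\|\Sigma\|$. Louart (2026, Theorem 2.1) proves a near root-$n$ Wasserstein central limit theorem for projections of the estimator. It allows non-Gaussian designs, and assumes $p=O(n)$, uniform convexity, and a lower bound on the variance. For ridge logistic regression we work in total variation, and we prove the curvature and variance bounds instead of assuming them.

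Zhang et al. (2026) give an asymptotic theory for non-Gaussian designs. For the squared loss, dimension-free theories are due to Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), and Dorseuil et al. (2026) study per-record attacks.

Several of our tools are borrowed. Lei et al. (2018) used the second-order Poincaré inequality of Chatterjee (2009) to prove normality in total variation for coordinates of M-estimators. Treating the tail of the spectrum as a penalty comes from Bartlett et al. (2020) and Tsigler and Bartlett (2023). We control changes of curvature by self-concordance (Bach, 2010). Our lower bound on curvature adapts sample compression (Littlestone and Warmuth, 1986).

## 2 THEORETICAL FOUNDATIONS

Let $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i=0,\dots,n$, be i.i.d. with $\mathbb E x_ix_i^\top=\Sigma/p\succ0$. Record $0$ is the target. The learner minimizes
$$\frac1n\sum_i\ell\big((2y_i-1)x_i^\top\beta\big)+\frac{\lambda}{2p}|\beta|^2,\qquad \ell(v)=\log(1+e^{-v}),$$
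where the sum either omits or includes the target.

Put $z_i=(2y_i-1)(\Sigma/p)^{-1/2}x_i$, so that $\mathbb Ez_iz_i^\top=I$. In the variable $\vartheta=(\Sigma/p)^{1/2}\beta$, the objective without the target is proportional to
$$F(\vartheta)=\sum_{i=1}^n\ell(z_i^\top\vartheta)+\tfrac12\vartheta^\top\Lambda\vartheta,\qquad \Lambda=n\lambda\Sigma^{-1}.$$
Let $\theta$ minimize $F$, and let $\theta^+$ minimize $F+\ell(z_0^\top\cdot)$. The non-member and member outputs, signed by the target's label, are
$$U=z_0^\top\theta,\qquad V=z_0^\top\theta^+.$$
Write $\mathcal L_0$ for a law conditional on the target. An adversary who knows the target and sees its output has optimal average advantage
$$\mathrm{Adv}=\mathbb E\,d_{\rm TV}\big(\mathcal L_0(V),\mathcal L_0(U)\big).$$

### 2.1 Design Class and Core Result

**Definition 1.** The design is *$B$-regular* if $z_i$ has the law of $T(\xi)$, where $\xi$ is a standard Gaussian vector, $T$ is $C^2$, and for every unit vector $h$ and every $t>0$,
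$$|\nabla(h^\top T)|\le B,\qquad \|\nabla^2(h^\top T)\|_F\le B,$$
$$\Pr(h^\top z_i\le-1/B)\ge1/B,\qquad \Pr(|h^\top z_i|\le t)\le Bt.$$

In the *Gaussian logistic model* of Tan et al., $x_i\sim\mathcal N(0,\Sigma/p)$ and $\Pr(y_i=1\mid x_i)=1/(1+e^{-x_i^\top\beta^*})$. Put $\theta^*=(\Sigma/p)^{1/2}\beta^*$ and $\kappa=|\theta^*|$. This model is regular, with $B$ depending only on an upper bound for $\kappa$ (Lemma 1).

Define
$$\gamma=\mathbb E\operatorname{tr}\big[\nabla^2F(\theta)^{-1}\big],\qquad \Pi(u)=\operatorname{prox}_{\gamma\ell}(u)=\arg\min_v\big\{\gamma\ell(v)+\tfrac12(v-u)^2\big\}.$$
Let $m$ and $s^2$ be the mean and variance of $U$ given $z_0$, and let $\mathcal N_0=\mathcal N(m,s^2)$. Writing $\Pi_\#$ for the image under $\Pi$, we measure the error by
$$\mathcal E=\mathbb E\Big[d_{\rm TV}\big(\mathcal L_0(U),\mathcal N_0\big)+d_{\rm TV}\big(\mathcal L_0(V),\Pi_\#\mathcal N_0\big)\Big].$$
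This dominates $\mathbb E\,d_{\rm TV}(\mathcal L_0(V),\mathcal L_0(\Pi(U)))$, the error of the leave-one-out formula.

**Theorem 1.** *For every $B$ there are $c_0\in(0,1)$ and $C<\infty$ with the following property. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and set*
$$\lambda_+=\lambda+\frac1n\sum_{j>c_0n}\sigma_j,\qquad \lambda_-=\lambda+\frac1n\sum_{j>n/c_0}\sigma_j,$$
$$K=\frac{\lambda_+}{\lambda_-},\qquad L=\log\Big(n+\frac{\operatorname{tr}\Sigma}{\lambda}\Big).$$
*Then for every $n\ge3$, $p\ge1$, $\lambda>0$ and every $B$-regular design,*
$$\mathcal E\le \frac{C(KL)^C}{\sqrt n}.$$

The same bound holds if the non-member model is trained with a fresh record in place of the target.

### 2.2 Feature Ensembles

When $K$ is bounded, the error vanishes for all $\lambda\ge e^{-n^c}\operatorname{tr}\Sigma$, with $c>0$ small. The following cases are immediate from the definition of $K$.

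- **Fixed penalty.** We always have $K\le1+\sigma_{\lceil c_0n\rceil}/(c_0\lambda)$, where $\sigma_j=0$ for $j>p$. This covers the regime of Tan et al., with no condition on $p/n$.
- **Few features.** If $p\le c_0n$, then $K=1$ for every $\Sigma$ and $\lambda$.
- **Power laws.** If $\sigma_j\propto j^{-b}$ for a fixed $b\ge0$ and $p\ge2n/c_0$, then $K$ is bounded uniformly in $\lambda$.
- **The bi-level ensemble.** Here $d$ eigenvalues equal $p/d$ and the others equal $\eta p/(p-d)$. If $p-d\ge2n/c_0$, then $K\le2(1+\eta)/\eta$ for every $\lambda$.

### 2.3 The Separability Threshold

The ratio $K$ is large when $\Sigma=I$, $p\asymp n$ and $\lambda\to0$. In the Gaussian logistic model we can go further. Let $Y$ be the coordinate of $z_i$ along $\theta^*$ (any coordinate if $\kappa=0$), and let $\zeta$ be an independent standard normal variable. Candès and Sur (2020) showed that the data become separable when $p/n$ crosses
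$$\varrho(\kappa)=\min_t\mathbb E(\zeta-tY)_+^2\le\tfrac12 .$$

**Theorem 2.** *In the Gaussian logistic model, suppose that $\kappa\le B$, that $\Sigma$ has condition number at most $B$, and that $|p/n-\varrho(\kappa)|\ge1/B$. Then for every $\lambda>0$ we have $\mathcal E\le CL^C/\sqrt n$, where $C$ depends only on $B$.*

The next result shows that the rate is optimal up to logarithms and that the threshold $\varrho(0)=1/2$ must be excluded. In particular, $K$ cannot be deleted from Theorem 1.

**Proposition 1.** *In the Gaussian logistic model with $\beta^*=0$ and $\Sigma=I$, let*
$$\mathcal E_*=\inf_{\gamma'\ge0}\mathbb E\,d_{\rm TV}\big(\mathcal L_0(V),\mathcal L_0(\operatorname{prox}_{\gamma'\ell}(U))\big).$$
*There are absolute constants $b,c>0$ such that:*

*(a) for all $n$ and $p$, $\liminf_{\lambda\to\infty}\mathcal E_*\ge c/\sqrt n$;*

*(b) if $n$ is large, $p=\lceil n/2+b\sqrt n\rceil$ and $\lambda\le n^{-100}$, then $\mathcal E_*\ge c$.*

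## 3 CONSEQUENCES FOR PRIVACY

### 3.1 Parameters of the Output Laws

In the Gaussian logistic model, put $A(u)=-\ell'(\Pi(u))$ and
$$\nu=-n\,\mathbb EA'(U),\qquad \omega=n\,\mathbb E\frac{A(U)}{1+e^{z_0^\top\theta^*}},\qquad R=(\Lambda+\nu I)^{-1}.$$

**Proposition 2.** *In the Gaussian logistic model with $\kappa\le B$,*
$$\frac{|\gamma-\operatorname{tr}R|}{1+\gamma}+|\mathbb E\theta-\omega R\theta^*|+\mathbb E\big|s^2-n\,\mathbb E[A(U)^2]\operatorname{tr}R^2\big|\le\frac{C(KL)^C}{\sqrt n}.$$
*Under the hypotheses of Theorem 2, $K$ may be replaced by $1$.*

Given $z_0$, the variable $U$ is approximately $\mathcal N(z_0^\top\mathbb E\theta,s^2)$, so these relations form a closed approximate system. It is the finite-sample form of the system of Salehi et al. (2019), through which Tan et al. define their proximal parameter. Their scalars $\sigma\tau$, $\theta$ and $r^2$ correspond to our $n/\nu$, $\omega/n$ and $\mathbb EA(U)^2$.

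### 3.2 Vulnerability and Effective Rank

Define
$$r=\frac{\big(\sum_j\phi_j\big)^2}{\sum_j\phi_j^2},\qquad \phi_j=\frac{\sigma_j}{\sigma_j+\lambda_+}.$$

**Corollary 1.** *In the setting of Theorem 1, with $Q=C(KL)^C$,*
$$\frac1Q\min\Big\{1,\sqrt{\frac rn}\Big\}-\frac Q{\sqrt n}\ \le\ \mathrm{Adv}\ \le\ Q\sqrt{\frac rn}.$$

For $\Sigma=I$ we have $r=p$ at every penalty. This gives the scale $\sqrt{p/n}$ known for released means (Sankararaman et al., 2009).

For the bi-level ensemble with $\lambda\ge p/d$, direct substitution gives
$$r\le(1+2\eta)^2d,\qquad K\le1+(1+\eta)d/n,\qquad L\le\log(n+(1+\eta)d).$$
Hence for fixed $\eta$ and $d\le n$, the advantage is at most $\sqrt{d/n}$ times a power of $\log n$, *however large $p$ is*.

## 4 DISCUSSION

We asked how much regularization the leave-one-out formula needs. For well-conditioned Gaussian features away from the separability threshold, an exponentially small amount is enough. The same is true for regular designs whose spectral tail regularizes the fit. Because the approximation is in total variation, it describes the error probabilities of all single-query attacks at once. The correct law inside the critical window, and the exact maximum-margin limit, are not treated here.

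## References

- Adamczak (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.
- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- Bellec (2025). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Ann. Statist.* 53.
- Bellec (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II. arXiv:2611.21877.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Candès, Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
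- Cheng, Montanari (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- Deng, Kammoun, Thrampoulidis (2022). A model of double descent for high-dimensional binary linear classification. *Inf. Inference* 11.
- Dorseuil, Atif, Cappé (2026). Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919.
- El Karoui, Bean, Bickel, Lim, Yu (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- Lei, Bickel, El Karoui (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Technical report.
- Louart (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Salehi, Abbasi, Hassibi (2019). The impact of regularization on high-dimensional logistic regression. *NeurIPS*.
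- Sankararaman, Obozinski, Jordan, Halperin (2009). Genomic privacy and limits of individual detection in a pool. *Nature Genetics* 41.
- Sur, Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Sur, Chen, Candès (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175.
- Tan, LeJeune, Mason, Javadi, Baraniuk (2023). A blessing of dimensionality in membership inference through regularization. *AISTATS*. arXiv:2205.14055.
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Tsigler, Bartlett (2023). Benign overfitting in ridge regression. *JMLR* 24.
- Wendel (1962). A problem in geometric probability. *Math. Scand.* 11.
- Zhang, Louart, Tiomoko, Liao (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

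## Appendix A. Limitations

We treat the logistic loss, the ridge penalty, and single-query attacks. The bounds average over the target, so they do not cover worst-case records. The exponent $C$ is not optimized, and $L$ diverges as $\lambda\to0$ at fixed $n$. Failure at the threshold is proved only for $\kappa=0$. Proposition 2 bounds the residual of the equations, not the distance to their exact solution.

## Appendix B. Background material

### B.1 Conventions

Constants $c,C$ depend only on $B$. In the setting of Theorem 2 we put $K=1$. We write $X\lesssim Y$ for $X\le C(KL)^CY$, and use $O(\cdot)$ and $\asymp$ in the same sense. We may assume that $n$ exceeds $C(KL)^C$ for any fixed $C$, since otherwise the results are trivial.

Bounds on random quantities hold outside an *exceptional event* of probability at most $e^{CL-L^2}$. This permits union bounds over polynomially many events, and includes events of probability $e^{-cn}$. Statements about a fit hold for any number $N$ of records with $|N-n|\le10$, with $\Lambda$ unchanged. We write $Z$ for the matrix with rows $z_1,\dots,z_N$.

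### B.2 Standard inequalities

**Concentration.** Let $z$ be a record, and let $h$ and $S$ be a vector and a matrix independent of it. Note that $|\mathbb Ez|\le1$. Gaussian concentration and the Hanson–Wright inequality of Adamczak (2015) give, for $t\ge1$ and with probability $1-Ce^{-t}$,
$$|h^\top z|\le C\sqrt t\,|h|,\qquad |z^\top Sz-\operatorname{tr}S|\le C(\sqrt t\,\|S\|_F+t\|S\|).\tag{1}$$
We usually take $t=L^2$, which also gives $|Sz|\lesssim\|S\|_F$.

For a unit vector $\alpha$, the vector $Z^\top\alpha$ is a centered $B$-Lipschitz image of a Gaussian, with covariance $I-\mathbb Ez\,\mathbb Ez^\top$, plus a fixed vector of norm at most $\sqrt N$. Apply the same inequalities with $t=Cn$ on a $1/4$-net of such $\alpha$. For fixed $S\succeq0$ this gives
$$\big(\tfrac12\operatorname{tr}S-Cn\|S\|\big)I\preceq ZSZ^\top\preceq\big(2\operatorname{tr}S+Cn\|S\|\big)I.\tag{2}$$

We also have, for fixed $S\ne0$,
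$$\Pr(|Sz|\le t\|S\|_F)\lesssim t\qquad(t\ge n^{-1/2}).\tag{3}$$
Indeed, if $\|S\|_F\ge CL\|S\|$, then (1) gives $|Sz|\ge\|S\|_F/2$. Otherwise apply the last condition of Definition 1 to the top right singular vector of $S$.

**VC inequality.** Consider half-spaces or slabs whose normals lie in a fixed $k$-dimensional subspace. With probability $1-e^{-2Nt^2}$, all their empirical frequencies are within $C\sqrt{k/N}+t$ of their probabilities.

**Functions of a Gaussian vector.** For a $C^2$ function $X$ of a standard Gaussian vector we use the Poincaré inequalities $\|X-\mathbb EX\|_{L^q}\le C\|\nabla X\|_{L^q}$ for $q=2,4$, and
$$d_{\rm TV}\big(X,\mathcal N(\mathbb EX,\operatorname{Var}X)\big)\le\frac{2\sqrt5\,(\mathbb E|\nabla X|^4)^{1/4}(\mathbb E\|\nabla^2X\|^4)^{1/4}}{\operatorname{Var}X},\tag{4}$$
$$\operatorname{Var}X\ge\frac{(\mathbb E|\nabla X|^2)^2}{\mathbb E|\nabla X|^2+\mathbb E\|\nabla^2X\|_F^2}.\tag{5}$$
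Inequality (4) is Theorem 2.2 of Chatterjee (2009). Inequality (5) is $(\sum kc_k)^2\le\sum c_k\sum k^2c_k$, where $c_k$ is the squared norm of the Hermite component of degree $k\ge1$.

**Gordon's inequality** (Thrampoulidis et al., 2015). Let $X,\zeta,\zeta'$ have independent standard normal entries. For $u,\alpha$ ranging over compact sets and $\psi$ continuous,
$$\Pr\Big(\min_u\max_\alpha\{\alpha^\top Xu+\psi\}<t\Big)\le2\Pr\Big(\min_u\max_\alpha\{|u|\alpha^\top\zeta+|\alpha|u^\top\zeta'+\psi\}\le t\Big).$$

### B.3 The Gaussian logistic model

**Lemma 1.** *The Gaussian logistic model is regular, with a constant depending only on an upper bound for $\kappa$.*

*Proof.* The density of $z$ is the standard Gaussian density times $2/(1+e^{-z^\top\theta^*})$. This factor is at most $2$, and is bounded below when $|z^\top\theta^*|$ is bounded. Both probability conditions follow.

Only the coordinate $Y$ is non-Gaussian. It has density $e^{-\Psi}$ with $1\le\Psi''\le1+\kappa^2/4$. Write $Y=T_1(\xi)$ with $T_1$ increasing. Since $\Psi''\ge1$, the contraction theorem of Caffarelli (2000) gives $T_1'\le1$. The change of variables formula gives
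$$T_1''=T_1'\,\big(\Psi'(T_1)T_1'-\xi\big).$$

The hazard rate of $Y$ at $y$ equals $\mathbb E[\Psi'(Y)\mid Y>y]$. Above the median it is within $C$ of $\Psi'(y)$, because $\mathbb E[Y-y\mid Y>y]$ is nonincreasing by log-concavity. The hazard rate at $T_1(\xi)$, times $T_1'(\xi)$, is the normal hazard rate, which is within $C$ of $\xi$ for $\xi\ge0$. Hence $|T_1''|\le C$ for $\xi\ge0$. The left tail is treated in the same way. ∎

## Appendix C. Curvature at small penalties

Let $g=\lambda_+/\lambda$, except in Theorem 2 with $p/n<\varrho(\kappa)$, where we let $g=1$. **In Appendices C to E we multiply the objective by $g$.** Thus
$$\ell(v)=g\log(1+e^{-v}),\qquad\Lambda=ng\lambda\Sigma^{-1}.$$
This divides $\gamma$ by $g$ and leaves $\theta,U,V,\Pi$ unchanged. Put $a=-\ell'$ and $w=\ell''$, so that
$$|\ell'''|\le w\le a\le\ell.$$

For a fit $\theta$, write $v=Z\theta$, $a_i=a(v_i)$, $w_i=w(v_i)$, $W=\operatorname{diag}(w_i)$, and
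$$H=\Lambda+Z^\top WZ,\quad M=H^{-1},\quad D=\Lambda^{-1},\quad M_0=(\Lambda+nI)^{-1},\quad f=\|M_0\|_F.$$
We also write $a$ for the vector $(a_i)$, so stationarity reads $\theta=DZ^\top a$. A subscript $-i$ refers to the fit without record $i$.

We have $g\le e^L$ and $1+n\operatorname{tr}D\le e^L$. Moreover,
$$\|M_0\|\le1/n,\qquad nf^2\le\operatorname{tr}M_0\le2,\qquad\text{and either } g\le2\text{ or }\operatorname{tr}M_0\ge c.\tag{6}$$
To see this, let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $D$. Those of $M_0$ lie between $\frac12\min(d_j,1/n)$ and $\min(d_j,1/n)$. If $g=\lambda_+/\lambda$, then $\sum_{j>c_0n}d_j=1-1/g$, which gives (6). In the remaining case $g=1$ and $p\le n/2$.

**Lemma 2.** *(a) At least $cn$ of the $w_i$ exceed $c$, and $H\succeq cM_0^{-1}$. (b) $F(\theta)\lesssim n$.*

*Proof.* Since $H\succeq\Lambda$, the matrix bound in (a) follows from $H\succeq cnI$. Also, $F(\theta)\le F(0)$ implies
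$$\sum_i(v_i)_-\le N\log2.\tag{7}$$

*Step 1: part (a) when $g=\lambda_+/\lambda$.* We choose small constants in the order $c_1$, $c_0$, $\tau$. Let $P$ project onto the top $\lfloor2c_0n\rfloor$ eigenvectors of $D$, or all of them if there are fewer. Put $D_1=D(I-P)$. Then $\operatorname{tr}D_1\le1$ and $\|D_1\|\le1/(c_0n)$, so (2) gives $\|ZD_1Z^\top\|\le C_1$.

For an index set $\mathcal S$ with $|\mathcal S|\le c_1n$, define
$$\mathcal V_{\mathcal S}=\operatorname{range}P+\operatorname{span}\{D_1z_i:i\in\mathcal S\}.$$
This space has dimension at most $2c_1n$ and is independent of the other records. By the VC inequality, every $h\in\mathcal V_{\mathcal S}$ has $h^\top z_i\le0$ for at least $n/(4B)$ indices $i\notin\mathcal S$, except with probability $e^{-n/(16B^2)}$. For $c_1$ small, a union bound makes this true for all such $\mathcal S$.

Now take $\mathcal S=\{i:a_i\ge\tau\}$ and suppose that $|\mathcal S|\le c_1n$. Stationarity gives
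$$\theta=h+D_1\sum_{i\notin\mathcal S}a_iz_i,\qquad h\in\mathcal V_{\mathcal S},\qquad |Z(\theta-h)|\le C_1\tau\sqrt N.$$
For $\tau$ small, fewer than $n/(4B)$ entries of $Z(\theta-h)$ exceed $1$. Some $i\notin\mathcal S$ therefore has $v_i\le1$. Then $a_i\ge1/4>\tau$, a contradiction.

So $|\mathcal S|>c_1n$. By (7), at most $c_1n/2$ margins lie below $-4/c_1$. Since $w_i=a_i/(1+e^{-v_i})$, there is a set $\mathcal S'$ of at least $c_1n/2$ indices with $w_i\ge c$.

Apply the VC inequality to slabs, with $c_0$ small. For every unit $h\in\operatorname{range}P$, at most $c_1n/4$ records have $|h^\top z_i|\le c_1/(16B)$. Hence for every $h\in\mathbb R^p$,
$$cn|Ph|^2\le\sum_{i\in\mathcal S'}(z_i^\top Ph)^2\le2\sum_{i\in\mathcal S'}(z_i^\top h)^2+2C_1h^\top\Lambda h\le Ch^\top Hh.$$
Finally $c_0n|(I-P)h|^2\le h^\top\Lambda h$, so $H\succeq cnI$.

*Step 2: part (b) for Theorem 1.* If $g\le2K$, use $F(\theta)\le F(0)$. Otherwise,
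$$\sum_{j>n/c_0}d_j=\frac1K-\frac1g\ge\frac1{2K}.$$
Let $J=\lfloor n/c_0\rfloor$, and apply (2) to the matrix obtained by capping the eigenvalues of $D$ at $d_J$. For $c_0$ small, $Jd_J/2$ exceeds $Cnd_J$, so $G=ZDZ^\top\succeq I/(4K)$. The vector $(\log g)DZ^\top G^{-1}\mathbf 1$ has all margins equal to $\log g$. Its objective is at most $N+2KNL^2$.

The last two steps concern Theorem 2. They use Gordon's inequality as in Deng et al. (2022), and Step 4 ends with an argument of Sur et al. (2019). Rotate so that $Z=[\mathbf Y,X]$, where $X$ is a standard Gaussian matrix independent of the column $\mathbf Y$. Put
$$\psi(t,t')=\big(\mathbb E(t'\zeta_1-tY)_+^2\big)^{1/2},\qquad t'\ge0.$$
Then $\psi\ge t'\sqrt\varrho$ by the definition of $\varrho$, and $\psi\ge c\sqrt{t^2+t'^2}$ by Lemma 1.

*Step 3: part (b) above the threshold.* The minimizer $t_*$ defining $\varrho$ is bounded, by the last inequality. For unit vectors $\alpha\ge0$,
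$$C|Z^\top\alpha|\ge t_*\alpha^\top\mathbf Y+|X^\top\alpha|.$$
Gordon's inequality compares the minimum of the right side with a quantity that is at least $|\zeta'|-|(t_*\mathbf Y+\zeta)_-|$, where $\zeta'\in\mathbb R^{p-1}$. This concentrates around $\sqrt p-\sqrt{n\varrho}\ge c\sqrt p$.

The convex hull of the records is therefore at distance at least $c\sqrt{p/n}$ from the origin. Hence some $\vartheta$ has $Z\vartheta\ge\mathbf 1$ and $|\vartheta|^2\le Cn/p$. If $g>2$, then $\lambda_+\le2p\|\Sigma\|/n$, so $\|\Lambda\|\le2Bp$ and $F((\log g)\vartheta)\le CnL^2$. If $g\le2$, use $F(0)$.

*Step 4: below the threshold.* Here $g=1$, so (b) is immediate. For a large constant $b$, consider
$$\min_{|\vartheta|=1}\max_\alpha\,(-\alpha^\top Z\vartheta),\qquad \alpha\ge0,\quad|\alpha|\le1,\quad\|\alpha\|_\infty\le b/\sqrt N.$$
Write $\vartheta=(t,u)$ and apply Gordon's inequality for each sign of $t=\pm\sqrt{1-|u|^2}$. The comparison value at $(t,u)$ is at least
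$$\max_\alpha\alpha^\top(|u|\zeta-t\mathbf Y)-|u||\zeta'|.$$

Take $\alpha$ proportional to a truncation of $(|u|\zeta-t\mathbf Y)_+$. Apply Hoeffding's inequality on a finite net of values of $(t,|u|)$; the maximum is $C\sqrt n$-Lipschitz in these variables. For any fixed $\delta>0$ and $b$ large, the comparison value is uniformly at least
$$\sqrt n\,\big(\psi(t,|u|)-|u|\sqrt{p/n}-\delta\big).$$
This exceeds $c\sqrt n$ for $\delta$ small, because $p/n\le(1-1/B)\varrho$.

It follows that $\sum_i(z_i^\top\vartheta)_-\ge cn|\vartheta|$ for all $\vartheta$, and (7) gives $|\theta|\le C$. Since $\|Z\|\le C\sqrt n$, all but $\delta n$ margins are bounded by $C/\sqrt\delta$. Up to signs, the rows of $Z$ are standard Gaussian, and $p\le n/2$. The Gaussian bound for the least singular value, with a union bound for $\delta$ small, shows that deleting any $\delta n$ rows leaves least singular value at least $c\sqrt n$. This proves (a). ∎

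We next record an exact identity. Let $\widetilde w_j$ be the average of $w$ between $z_j^\top\theta_{-i}$ and $z_j^\top\theta$, and put $\widetilde M_i=(\Lambda+\sum_{j\ne i}\widetilde w_jz_jz_j^\top)^{-1}$. Subtracting the two stationarity equations gives
$$\theta-\theta_{-i}=a_i\widetilde M_iz_i.\tag{8}$$

**Lemma 3.** *We have $|\theta|\lesssim1$, $\max_ia_i\lesssim1$, and $\gamma\asymp\operatorname{tr}M_0$.*

*Proof.* Since $w\le\ell$ and $w(v)\le e^{L-|v|}$, we have $w(v)v^2\le4L^2\ell(v)+C$. Hence
$$cn|\theta|^2\le\theta^\top H\theta\lesssim F(\theta)+n\lesssim n.$$

If $g\le2$, then $a_i\le2$. Otherwise let $h=M_0z_i$. By (1) and (6), $c\le z_i^\top h\le C$, and $|z_j^\top h|\lesssim f$ for $j\ne i$. Since $w\le\ell$ and $\ell$ is monotone, Lemma 2(b) for the two fits gives $\sum_j\widetilde w_j\lesssim n$. Therefore
$$h^\top\widetilde M_i^{-1}h\lesssim z_i^\top h+nf^2\lesssim1,$$
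and Cauchy–Schwarz yields $z_i^\top\widetilde M_iz_i\gtrsim1$. If $a_i>1$, then $v_i\le\log g\le L$. Also $|z_i^\top\theta_{-i}|\lesssim1$ by independence. Multiplying (8) by $z_i^\top$ now gives $a_i\lesssim1$.

Lemma 2 gives $\operatorname{tr}M\le C\operatorname{tr}M_0$. Conversely, Cauchy–Schwarz gives $(\operatorname{tr}M_0)^2\le\operatorname{tr}M\cdot\operatorname{tr}(M_0HM_0)$, and the last factor is $\lesssim\operatorname{tr}M_0+nf^2\le2\operatorname{tr}M_0$. On the exceptional event, $\operatorname{tr}M\le\operatorname{tr}D\le e^L\operatorname{tr}M_0$. Taking expectations proves the last claim. ∎

## Appendix D. Leave-one-out analysis in total variation

Put $f_0=|M_0z_0|$, so that $f_0\lesssim f\lesssim n^{-1/2}$. We will show that $s\asymp\sqrt n f_0$ for most targets. This can be arbitrarily small, so all errors must be tracked in terms of $f$ and $f_0$.

### D.1 Adding one record

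Let $\widetilde M$ be the matrix in (8) for adding $z_0$, so that $\theta^+-\theta=a(V)\widetilde Mz_0$. Put
$$\widehat M=\Big(\Lambda+\sum_{i\ge1}w(z_i^\top\theta^+)z_iz_i^\top\Big)^{-1},\qquad w_0=w(V),\qquad\widehat\gamma=z_0^\top\widehat Mz_0.$$
The inverse Hessian of the member fit is
$$M^+=\widehat M-\frac{w_0\widehat Mz_0z_0^\top\widehat M}{1+w_0\widehat\gamma},\qquad\text{so}\qquad M^+z_0=\frac{\widehat Mz_0}{1+w_0\widehat\gamma}.\tag{9}$$
Let $\widehat M_i$ be the analogue of $\widehat M$ for adding $z_i$ to the fit $\theta_{-i}$.

**Lemma 4.** *For $M_*\in\{M,\widetilde M,\widehat M\}$:*

*(a) $\|M_*\|\lesssim1/n$, $\|M_*Z^\top\|\lesssim n^{-1/2}$, $\|ZM_*Z^\top\|\lesssim1$, and $|M_*z_0|\lesssim f_0$;*

*(b) $\max_i|Mz_i|$, $\|Z(\theta^+-\theta)\|_\infty$, $|z_0^\top M_*z_0-\operatorname{tr}M|$ and $|\operatorname{tr}(M^+-M)|$ are all $\lesssim f$;*

*(c) $|(M_*-M)z_0|$ and $\|M^+-M\|_F$ are $\lesssim f^2$;*

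*(d) $\|ZM_*z_0\|_\infty\lesssim f_0+f^2$ and $f_0\lesssim|Mz_0|+f^2$.*

*Proof.* Call a diagonal matrix $W_*$ admissible if $W/e\preceq W_*\preceq eW$, and let $M_*=(\Lambda+Z^\top W_*Z)^{-1}$. Then $M_*\preceq CM_0$, and $\|ZM_0Z^\top\|\le C$ by (2). This gives the three operator bounds in (a). Next,
$$M_*z_0=M_0z_0+nM_*M_0z_0-M_*Z^\top W_*ZM_0z_0.$$
We have $\|W_*\|\lesssim1$ by Lemma 3, and $|ZM_0z_0|\lesssim\sqrt nf_0$ by independence. So, simultaneously for all admissible weights,
$$|M_*z_0|\lesssim f_0,\qquad|ZM_*z_0|\lesssim\sqrt nf_0.\tag{10}$$

We now show that the weights of $\widetilde M$ and $\widehat M$ are admissible. Put $\eta=\|ZMz_0\|_\infty$. By independence, $\eta\lesssim\max_i|Mz_i|\lesssim n^{-1/2}$.

For $0\le t\le a(V)$, let $\theta(t)$ minimize $F(\vartheta)-tz_0^\top\vartheta$, and put $\Delta=Z(\theta(t)-\theta)$. This path ends at $\theta^+$, and $t\lesssim1$ by Lemma 3. As in (8), $\Delta=tZM_*z_0$, with weights averaged between $\theta$ and $\theta(t)$.

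Suppose $\|\Delta\|_\infty\le1$. Since $|w'|\le w$, both the averaged weights and the weights at $\theta(t)$ are admissible, and they differ from $w_i$ by at most $2w_i|\Delta_i|$. By (10), $|\Delta|\lesssim\sqrt nf$. Thus $|(W_*-W)ZMz_0|\lesssim\sqrt nf\eta$ for both choices. The identity
$$M_*-M=-M_*Z^\top(W_*-W)ZM\tag{11}$$
then gives
$$|(M_*-M)z_0|\lesssim f\eta,\qquad|Z(M_*-M)z_0|\lesssim\eta,\qquad|z_0^\top(M_*-M)z_0|\lesssim\eta.\tag{12}$$
In particular $\|\Delta\|_\infty\lesssim\eta$, so $\|\Delta\|_\infty\le1/2$. By continuity in $t$, these bounds hold along the whole path. This proves (a).

Apply (a) and (9) to the addition of $z_i$. This gives $|Mz_i|\lesssim|M_0z_i|\lesssim f$, and hence $\eta\lesssim f$. Now (11) gives
$$\|M_*-M\|_F\lesssim n^{-1/2}f\,\|ZM\|_F\lesssim f^2.$$
The weights change by a factor $1+O(f)$, so the trace of the inverse does too. The rank-one term in (9) has norm $O(f^2)$. Together with (1) and (12), this proves (b) and (c).

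For (d), use (9), part (c) for the addition of $z_i$, and the independence of the records:
$$|z_i^\top Mz_0|\le|z_i^\top M_{-i}z_0|+|z_0^\top(\widehat M_i-M_{-i})z_i|\lesssim|M_{-i}z_0|+f^2\lesssim|Mz_0|+f^2.$$
With (12), this is the first claim. The second follows from it and from
$$M_0z_0=Mz_0-nM_0Mz_0+M_0Z^\top WZMz_0.\qquad∎$$

### D.2 Exceptional events

Define
$$\widetilde U=\Pi^{-1}(V)=V-\gamma a(V).$$
Since $\Pi$ is a bijection, it suffices to compare both $U$ and $\widetilde U$ with $\mathcal N_0$.

**Lemma 5.** *For each fixed $q$, the variables $U$, $\widetilde U$, $\operatorname{tr}M-\gamma$, and the Frobenius norms of their first two derivatives in $Z$, have $L^q$ norm at most $e^{C_qL}f$.*

*Proof.* Let $G_{ij}=z_i^\top Dz_j$, and let $G$ be this matrix restricted to the records of a fit. The vector $(a_i)$ solves $a_i=a((Ga)_i)$, and $\|(I+WG)^{-1}\|\le1+g\|G\|$. By implicit differentiation, $(a_i)$ and $(I+WG)^{-1}W$, with two derivatives in $G$, are bounded by a fixed polynomial in $n$, $g$ and $\|G\|$. The entries of $G$, with two derivatives in $Z$, have $L^q$ norms at most $e^{C_qL}$.

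Writing $a_i^+=a(z_i^\top\theta^+)$, we have
$$U=\sum_{i\ge1}G_{0i}a_i,\qquad\widetilde U=\sum_{i\ge1}G_{0i}a_i^++(G_{00}-\gamma)a_0^+,$$
$$\operatorname{tr}(D-M)=\operatorname{tr}\big[(I+WG)^{-1}WZD^2Z^\top\big].$$
The factors $G_{0i}$, $G_{00}-\operatorname{tr}D$ and $z_i^\top D^2z_j$, with two derivatives, have $L^q$ norms at most $e^{C_qL}\|D\|_F$. The last identity then bounds $\operatorname{tr}D-\gamma$ in the same way. Finally, $\|D\|_F\le e^Lf$. ∎

By Cauchy–Schwarz, an exceptional event contributes at most $e^{-cL^2}f$ to the $L^4$ norm of any of these quantities.

### D.3 Derivatives

Write $z_i=T(\xi_i)$. Below, $\nabla$ is the gradient in $(\xi_1,\dots,\xi_n)$, with $z_0$ fixed.

**Lemma 6.** *We have $\|\operatorname{tr}M-\gamma\|_{L^4}\lesssim f$. When $f_0\ge f^2$,*
$$|\nabla U|+|\nabla\widetilde U|+\|\nabla^2U\|_F\lesssim\sqrt nf_0,$$
$$\|\nabla^2U\|\lesssim f_0,\qquad\|\nabla^2\widetilde U\|\lesssim f_0+nf_0^2|\operatorname{tr}M-\gamma|.$$

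*Proof.* We first differentiate in $Z$. Let a dot denote the derivative along $Z+tE$, where $\|E\|_F=1$. Stationarity gives
$$\dot\theta=M(E^\top a-Z^\top WE\theta),\qquad\dot v=E\theta+Z\dot\theta,$$
$$\ddot\theta=-M\Big(2E^\top W\dot v+2Z^\top WE\dot\theta+\sum_i\ell'''(v_i)\dot v_i^2z_i\Big).$$
By Lemmas 3 and 4,
$$|\dot\theta|\lesssim n^{-1/2},\qquad|\dot v|\lesssim1.\tag{13}$$
Therefore
$$\operatorname{tr}\dot M=-2\operatorname{tr}(ME^\top WZM)-\sum_i\ell'''(v_i)\dot v_i|Mz_i|^2=O(f/\sqrt n+\sqrt nf^2)=O(f).$$
The Poincaré inequality and Lemma 5 give the first claim.

Put $q=Mz_0$ and $b=WZq$. By Lemma 4, $|q|+\|Zq\|_\infty\lesssim f_0$. The gradient of $U$ in $z_i$ is $a_iq-b_i\theta=O(f_0)$. Moreover,
$$\ddot U=-2(Eq)^\top W\dot v-2b^\top EME^\top a+2b^\top EMZ^\top WE\theta-\sum_i\ell'''(v_i)(z_i^\top q)\dot v_i^2.\tag{14}$$
Each of these four quadratic forms in $E$ has operator norm $O(f_0)$. The second has Frobenius norm at most $2|a||b|\|M\|_F\lesssim\sqrt nf_0$. The others have rank at most $2n$, so they satisfy the same Frobenius bound.

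For $V$, apply these formulas to the member fit, with a zero row added to $E$. By (9), $q=M^+z_0$ satisfies the same bounds as before. The only new term in (14) is the summand $i=0$, so
$$\ddot V=O(f_0)-\frac{\ell'''(V)\widehat\gamma}{1+w_0\widehat\gamma}\dot V^2.$$
The first derivative of $\widetilde U$ is $(1+\gamma w_0)\dot V$, and $\gamma w_0\lesssim1$. Its second derivative is
$$(1+\gamma w_0)\ddot V+\gamma\ell'''(V)\dot V^2=O(f_0)+\frac{\ell'''(V)(\gamma-\widehat\gamma)}{1+w_0\widehat\gamma}\dot V^2.$$
Here $\dot V^2\lesssim nf_0^2$ and $|\widehat\gamma-\operatorname{tr}M|\lesssim f$. Since $nf_0f\lesssim1$, this gives the stated bound.

Finally, passing from $z_i$ to $\xi_i$ multiplies these bounds by constants and adds a block-diagonal term to each Hessian. Its $i$th block is $\nabla^2(h_i^\top T)(\xi_i)$, where $h_i=O(f_0)$ is the gradient in $z_i$. By Definition 1, this term has operator norm $O(f_0)$ and Frobenius norm $O(\sqrt nf_0)$. ∎

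### D.4 Proof of Theorems 1 and 2

Let $Q_0$ be a sufficiently large fixed power of $KL$. Call $z_0$ *typical* if both of the following hold:

- $Q_0f/\sqrt n\le f_0\lesssim f$;
- given $z_0$, the exceptional events of this appendix have total probability at most $1/n$, and contribute at most $f/n$ to the $L^4$ norms in Lemma 5.

By (3) and Markov's inequality, $z_0$ is atypical with probability $\lesssim n^{-1/2}$. Fix a typical $z_0$ and condition on it. By the choice of $Q_0$, terms of order $f^2$ are negligible compared with $f_0$.

*The variance.* Put $h=M_{-1}z_0$. By Lemma 4(c) and (d), $|h|\gtrsim f_0$. By (8), Lemma 4(c), and (1) applied to $z_0$,
$$X:=U-z_0^\top\theta_{-1}=a_1\big(z_1^\top h+O(f^2)\big).$$
Condition also on $z_2,\dots,z_n$. With probability at least $1/2$, the bound on $|h|$ holds and the remaining exceptional probability is at most $1/(4B)$. Definition 1 then shows that $X$ takes each sign with probability at least $c$.

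It also shows that, with probability at least $1/(2B)$,
$$z_1^\top\theta_{-1}\le0\qquad\text{and}\qquad|z_1^\top h|\ge|h|/(2B^2).$$
On this event, (8) gives $v_1\lesssim a_1$. Either $v_1\le1$ and $a_1\ge1/4$, or $v_1>1$ and $a_1\gtrsim1$. In both cases $|X|\gtrsim f_0$. Comparing two independent copies of $X$ shows that its conditional variance is $\gtrsim f_0^2$.

Apply the Poincaré inequality in each $\xi_i$ separately and sum over $i$. This gives $\mathbb E|\nabla U|^2\gtrsim nf_0^2$. By (5), Lemma 6, and the Poincaré inequality for the upper bound,
$$s\asymp\sqrt nf_0.\tag{15}$$

*Normal approximation.* We have $\widetilde U-U=a(V)(z_0^\top\widetilde Mz_0-\gamma)$. Lemmas 4 and 6 give
$$\|\widetilde U-U\|_{L^2}\lesssim f,\tag{16}$$
both for typical $z_0$ and unconditionally. So the means of $U$ and $\widetilde U$ differ by $O(f)$, and so do their standard deviations. This difference is at most $s/2$, by the choice of $Q_0$.

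By (4) and Lemma 6, each of $U$ and $\widetilde U$ is within
$$O\big(\sqrt nf_0\cdot f_0/s^2\big)=O(n^{-1/2})$$
in total variation of the normal law with its own mean and variance. These two normal laws are within $O(f/s)$ of each other. Consequently,
$$\mathcal E\lesssim\frac1{\sqrt n}\Big(1+\mathbb E\Big[\frac f{f_0}\mathbf 1\{f_0\ge f/\sqrt n\}\Big]\Big)\lesssim\frac1{\sqrt n},$$
where the last step integrates (3).

If a fresh record is added to the non-member fit, then $U$ changes by $O(f)$, by (8) and Lemma 4. The new output satisfies the same derivative bounds, so the last argument applies to it as well. ∎

## Appendix E. Proofs of Proposition 2 and Corollary 1

We keep the rescaled units, in which $A=a\circ\Pi$ and $\Pi(u)=u+\gamma A(u)$. Put $\chi=w/(1+\gamma w)$, so that $A'=-\chi\circ\Pi$. By (6) and Lemma 3, either $g\le2$ or $\gamma\gtrsim1$. Hence
$$|\chi'|\le\chi\lesssim1,\qquad|A'|+|A''|\lesssim1,\qquad A(u)\lesssim1+|u|.\tag{17}$$
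For the last bound, note that $A(u)>1$ forces $\Pi(u)\le L$.

*Proof of Proposition 2.* Rescaling leaves the second and third terms unchanged. For the first it suffices to show $|\gamma-\operatorname{tr}R|\lesssim n^{-1/2}$ in rescaled units, since $g\lesssim1+g\gamma$. In this proof $O(\cdot)$ refers to $L^2$ norms. All quantities have moments bounded as in Lemma 5, without the factor $f$, so exceptional events are negligible.

*The trace.* Let $\widehat\nu=\sum_i\chi(v_i)$. By exchangeability in the member fit, Lemma 4(b) and (16),
$$\mathbb E\widehat\nu=n\,\mathbb E\chi(V)+O(nf)=\nu+O(\sqrt n).$$
By (13) and the Poincaré inequality, $\widehat\nu=\nu+O(\sqrt n)$. Lemma 2(a) then gives $\nu\gtrsim n$, so $\|R\|\lesssim1/n$ and $\|R\|_F\lesssim f$.

For $J=I$ or $J=nR$, the resolvent identity gives
$$\operatorname{tr}J(M-R)=\nu\operatorname{tr}(RJM)-\sum_iw_iz_i^\top RJMz_i.$$
By (1), (9), and Lemmas 4 and 6,
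$$w_iMz_i=\chi(v_i)M_{-i}z_i+O(f^2),\qquad z_i^\top RJM_{-i}z_i=\operatorname{tr}(RJM)+O(f/n).$$
Since $|JRz_i|\lesssim f$ and $|\operatorname{tr}(RJM)|\lesssim f^2$, we obtain
$$\operatorname{tr}J(M-R)=(\nu-\widehat\nu)\operatorname{tr}(RJM)+O(f)=O(n^{-1/2}).\tag{18}$$
The choice $J=I$ bounds the first term.

*The mean.* Integration by parts against the density in Lemma 1 gives
$$n\,\mathbb E[A(U)z_0\mid\theta]=-\nu_\theta\theta+\omega_\theta\theta^*,$$
where $\nu_\theta$ and $\omega_\theta$ are defined like $\nu$ and $\omega$, conditionally on $\theta$. By (17) they are $O(n)$-Lipschitz in $\theta$. By (13) and the Poincaré inequality, they equal $\nu$ and $\omega$ up to $O(\sqrt n)$.

Stationarity and exchangeability give
$$\mathbb E\,h^\top R\Lambda\theta^+=(n+1)\,\mathbb E[a(V)z_0^\top Rh],\tag{19}$$
both for a fixed unit vector $h$ and for $h=\theta^+$. We have $a(V)=A(\widetilde U)=A(U)+O(f)$ and $\theta^+=\theta+O(f)$. For fixed $h$, (19) and $R(\Lambda+\nu I)=I$ therefore give $\mathbb E\theta=\omega R\theta^*+O(n^{-1/2})$.

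*The variance.* Take $h=\theta^+=\theta+a(V)\widetilde Mz_0$ in (19). By Lemma 4(c), (1) and (18),
$$nz_0^\top R\widetilde Mz_0=n\operatorname{tr}R^2+O(n^{-1/2}).$$
The same calculation now yields
$$\mathbb E|\theta|^2=|\mathbb E\theta|^2+n\,\mathbb E[A(U)^2]\operatorname{tr}R^2+O(n^{-1/2}).$$
Finally, $s^2=z_0^\top Sz_0$ with $S=\operatorname{Cov}\theta$. We have $\operatorname{tr}S\lesssim1$, and $\|S\|\lesssim1/n$ by (13). So (1) gives $s^2=\operatorname{tr}S+O(n^{-1/2})$. ∎

*Proof of Corollary 1.* The eigenvalues of $M_0$ are $\phi_j/n$. For typical $z_0$, Lemma 3 and (15) give
$$\frac\gamma s\asymp\sqrt{\frac rn}\,\frac f{f_0},\qquad|m|+s\lesssim1.$$
By Theorem 1 it suffices to estimate $d_{\rm TV}(\mathcal N_0,\Pi_\#\mathcal N_0)$.

Let $\varphi$ be the density of $\mathcal N_0$, and let $u=m+s\zeta$ with $\zeta$ standard normal. Since $0<\Pi'\le1$, this distance equals
$$\mathbb E\Big(1-\Pi'(u)\frac{\varphi(\Pi(u))}{\varphi(u)}\Big)_+\le\mathbb E\Big[\gamma|A'(u)|+\frac{|\zeta|\gamma A(u)}s+\frac{\gamma^2A(u)^2}{2s^2}\Big].$$
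It is also at most $1$, so by (17) it is $\lesssim\gamma/s$. Averaging with (3), and using $r\ge1$ to absorb the errors, proves the upper bound.

The test with threshold $m$ has advantage $\Phi(\gamma a(m)/s)-1/2$ between the two approximating laws, where $\Phi$ is the normal distribution function. With probability at least $1/(2B)$, the target is typical and $m=z_0^\top\mathbb E\theta\le0$. Then $a(m)\ge1/2$ and $\gamma/s\gtrsim\sqrt{r/n}$. This proves the lower bound. ∎

## Appendix F. Proof of Proposition 1

We return to the original units. The $z_i$ are standard Gaussian and $\Lambda=n\lambda I$.

*Part (a).* As $\lambda\to\infty$, we have $2n\lambda\theta\to\sum_{i\ge1}z_i$ and $2n\lambda\theta^+\to\sum_{i\ge0}z_i$. Given $z_0$, the variable $2n\lambda V$ thus converges in law to $\mathcal N(|z_0|^2,n|z_0|^2)$.

For any choice of $\gamma'$ depending on $\lambda$, pass to a subsequence on which $n\lambda\gamma'\to t\in[0,\infty]$. Then $2n\lambda\operatorname{prox}_{\gamma'\ell}(U)$ converges in law to $\mathcal N(t,n|z_0|^2)$, or tends to $+\infty$ if $t=\infty$.

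Uniformly in $p$ and $t$, the chi-square law gives $\big||z_0|^2-t\big|\ge c\sqrt p$ and $|z_0|\le2\sqrt p$ with probability at least $1/2$. On this event the two limits are at distance at least $c/\sqrt n$. Lower semicontinuity of total variation and Fatou's lemma finish the proof.

*Part (b).* Put $\tau=\log(1/\lambda)\ge100\log n$, and let $Z$ now contain all $n+1$ records. By convexity of total variation, it suffices to separate the unconditional laws. We claim that
$$\Pr(V\le0.8\tau)\le0.1,\qquad\Pr(V\le0.1\tau)\ge c.\tag{20}$$

For the first bound, apply Gordon's inequality to $\min|Z^\top\alpha|$ over unit $\alpha\ge0$. The comparison value is at least $|\zeta'|-|\zeta_-|$, which differs from $\sqrt p-\sqrt{n/2}$ by a tight random variable. For $b$ large, the minimum is therefore at least $1$ with probability at least $0.9$. On that event some $\vartheta$ has $Z\vartheta\ge\mathbf 1$ and $|\vartheta|^2\le n+1$. Comparing with $\tau\vartheta$ gives $\ell(V)\le Cn^2\tau^2\lambda\le e^{-0.9\tau}$, so $V>0.8\tau$.

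For the second bound, Wendel (1962) shows that the records are separable with probability $\Pr(\mathrm{Bin}(n,1/2)<p)$. This tends to $\Phi(2b)<1$. If they are not separable, some margin of $\theta^+$ is nonpositive, so some $a_i^+\ge1/2$.

Let $\mathcal S=\{i:z_i^\top\theta^+\le0.1\tau\}$. For a small absolute $\delta$, with probability tending to one, every set of at most $\delta n$ rows of $Z$ has least singular value at least $\sqrt p/2$, and $\|Z\|\le C\sqrt n$. If the records are not separable and $|\mathcal S|\le\delta n$, then stationarity and $|\theta^+|\le2/\sqrt\lambda$ give
$$\frac{\sqrt p}4\le\Big|\sum_{i\in\mathcal S}a_i^+z_i\Big|\le2n\sqrt\lambda+Cne^{-0.1\tau},$$
which is false for large $n$. So $|\mathcal S|>\delta n$ with probability bounded below. Exchangeability completes the proof of (20).

Now $\operatorname{prox}_{\gamma'\ell}(U)\le v$ holds exactly when $U\le v-\gamma'/(1+e^v)$. Given $\theta$, the variable $U$ is centered normal with standard deviation $|\theta|\le2e^{\tau/2}$. There are two cases.

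- If $\gamma'\le e^{0.7\tau}$, then $\Pr(\operatorname{prox}_{\gamma'\ell}(U)\le0.8\tau)\ge1/2$.
- If $\gamma'>e^{0.7\tau}$, then $\Pr(\operatorname{prox}_{\gamma'\ell}(U)\le0.1\tau)\le\Pr(U\le-e^{0.6\tau}/4)$, which tends to zero.

In either case, (20) separates the two laws by a constant. ∎
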